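# Optimal linear sections for particles of unknown shape: a shape-free Spektor–Lord–Willis problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Spektor–Lord–Willis problem, the sizes of spheres are unfolded from their chords along one line. We drop the assumption on shape and optimize the position of the test lines. The particles form a Poisson system of uniformly bounded compact sets, unit test segments may be placed anywhere in space, and intercepts of the same particle can be recognized. The intensity function of the particle volumes is estimated under squared $L^2$ loss over Besov balls of smoothness $\sigma$ with $p\ge2$. Over all sequential designs that use on average at most $n$ segments and intercepts, the minimax risk is of order $n^{-2\sigma/(2\sigma+2\nu+1)}$. Here $\nu=2/3$ for arbitrary shapes, $\nu=1/2$ if the surface area is bounded in mean square, and $\nu=1/3$ for convex particles, against $\nu=1$ for spheres on one line. Designs fixed in advance attain these rates. For such designs, adaptation to $\sigma$ replaces $n$ by $n/\log n$, and this loss is unavoidable. The convex case rests on an unbiased estimator of the volume of a convex body from Poisson lines of intensity $m$, with variance at most $Cm^{-3}$ for an absolute constant $C$.

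*AMS subject classifications:* 62G05, 60D05, 62K05, 52A22

*Keywords:* Spektor–Lord–Willis problem; Stereology; Optimal design; Minimax risk; Adaptive estimator

## 1. Introduction

Consider an opaque medium that contains particles $X_i=y_i+K_i$. The germs $y_i$ form a Poisson process of constant intensity $c$ in $\mathbb R^3$. The grains $K_i$ are random compact subsets of the unit ball, independent of each other and of the germs, with common law $Q$. Their volumes $V(K_i)$ lie in $(0,1]$ and have a density. Let $f$ be this density multiplied by $c$. Our aim is to estimate $f$ from linear sections. Neither $c$ nor $Q$ is known, and $Q$ need not be isotropic.

In the Spektor–Lord–Willis (SLW) problem [1,2], the grains are balls and the medium is cut by one line of length $n$. Unfolding the radii then amounts to one differentiation. Minimax theory over Sobolev-type classes was developed in [3,4]. Ćmiel [5] obtained the rate $n^{-2\sigma/(2\sigma+3)}$ over Besov balls for radii above a detection level, together with an estimator that adapts up to a logarithmic factor. The detection level was removed in [6], and confidence bands were constructed in [7]. Away from zero the volume is a smooth reparametrization of the radius, so the same rate applies to $f$ there.

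Real particles are seldom spheres. Unfolding has been extended to similar copies of a known convex body [8–10], but the shape must still be supplied. Design-based stereology needs no shape model, and gives unbiased estimators of mean volumes [11] and of the volumes of single particles [12]. The distribution of the latter estimates is, however, blurred by a shape-dependent error; see [13] for a model-based correction. How to divide the effort between the number of particles and the precision for each is a classical question [14]. We know of no minimax rate for the volume distribution without a shape model.

Some change in the experiment is necessary. If all test lines lie in one plane, compressing the medium towards that plane by a factor of two leaves the data unchanged and turns $f(v)$ into $4f(2v)$. We therefore allow the following observations.

A *test segment* is a segment of unit length. Placing it reveals its *intercepts*, that is, its nonempty intersections with the individual particles. Each intercept carries the label of its particle. The labels are independent uniform marks, so they show only which intercepts belong together.

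A *design* places test segments one after another, anywhere in $\mathbb R^3$, and then stops. It may use randomization and all earlier observations. It is *fixed* if it is independent of the medium. Its *cost* is the number of segments plus the number of intercepts, where an intercept counts once even if it is disconnected. A design has *size* $n$ if its expected cost is at most $n$ for every medium in the class considered. A segment chosen independently of the medium has at most $8c$ intercepts on average. For fixed designs, the size is thus the expected total length up to a constant, as in the SLW problem.

We prove that the best design of size $n$ has the following risk over Besov balls with $p\ge 2$.

| Particles | Degree of ill-posedness $\nu$ | Minimax risk |
|---|---|---|
| arbitrary | $2/3$ | $n^{-6\sigma/(6\sigma+7)}$ |
| surface area bounded in mean square | $1/2$ | $n^{-6\sigma/(6\sigma+6)}$ |
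| convex | $1/3$ | $n^{-6\sigma/(6\sigma+5)}$ |

No detection level is needed, and each rate is faster than the SLW rate $n^{-6\sigma/(6\sigma+9)}$. At equal total length, well-placed lines with labelled intercepts are therefore worth more than the knowledge that the particles on a single line are spheres.

Several ingredients come from earlier work. The Fourier analysis of line grids goes back to Kendall [15]; see also [16]. Correcting a convex hull to estimate a volume is known for point samples [17,18], and our exponent for convex bodies also occurs in randomized quadrature of convex functions [19]. Mahler's inequality was applied to caps in [20]. We remove bias by the random-level device of [21,22]; multilevel density estimation was studied in [23]. Stable reconstruction from Fourier coefficients follows [24], and lower bounds for sequential sampling of a population of coins appear in [25]. The main new steps are a variance bound valid for every convex body, and families of particles that are hard for every arrangement of lines.

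Section 2 constructs unbiased estimators of the Fourier coefficients of $f$, which take the place of the vaguelettes in [5]. Section 3 determines the minimax risk, and Section 4 treats adaptation. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, $S$ for surface area, and $B_R$ for the closed ball of radius $R$ about the origin. Constants $C$ may change from line to line.

## 2. Unbiased estimators of volumes and Fourier coefficients

For a compact set $K$ and $0\le s\le1$, put
$$A_s(K)=\sup_{z\ne0}|z|^{-s}\,V\big(K\triangle(K+z)\big).$$
Fix $A\ge4$. A *shape class* $\mathcal Q$, with its exponent $\nu$, is one of
$$\mathcal Q_s=\{Q:\mathbf E_QA_s(K)^2\le A^2\},\quad \nu=\frac2{3+s};\qquad\quad \mathcal Q_{\rm cvx}=\{Q:K\text{ is a.s. convex}\},\quad\nu=\frac13 .$$
Since $A_0\le2$ for our grains, $\mathcal Q_0$ contains every grain law. The quantity $A_1(K)$ lies between $S(K)/2$ and $S(K)$ when $S$ is understood as the perimeter [26], so $\mathcal Q_1$ expresses a mean square bound on the surface area. Intermediate values of $s$ allow fractal boundaries.

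For each $m>0$ we shall construct a random line system and a volume estimator $\hat V_m(K)$ with the following properties. The system has a translation invariant law, and on average at most $Cm$ of its lines meet $B_3$. The estimator uses only the system and its intersection with $K$. It is unchanged when both are translated together, and it vanishes when no line meets $K$.

### 2.1. General particles

Take independently a uniform orthonormal frame $(u_1,u_2,u_3)$, a uniform $\lambda\in[1,2]$ and a uniform $U\in[0,1]^2$. Put $a=\lambda m^{-1/2}$. Use the lines parallel to $u_3$ through the points $a(k_1+U_1)u_1+a(k_2+U_2)u_2$, $k\in\mathbb Z^2$. Let $\hat V_m(K)$ be $a^2$ times their total length inside $K$.

**Lemma 1.** *For every compact $K$ and $0\le s\le1$,*
$$\mathbf E\big(\hat V_m(K)-V(K)\big)^2\le CA_s(K)\,m^{-(3+s)/2}.$$

**Proof.** Let $\chi(\zeta)=\int_Ke^{-i\zeta\cdot x}dx$. By Plancherel's theorem,
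$$\int|\chi(\zeta)|^2|e^{i\zeta\cdot z}-1|^2d\zeta\le(2\pi)^3A_s(K)|z|^s.$$
The average of $|e^{i\zeta\cdot z}-1|^2$ over the sphere $|z|=2/R$ is at least 1 when $|\zeta|\ge R$. Hence $\int_{|\zeta|\ge R}|\chi|^2\le CA_s(K)R^{-s}$.

As a function of $U$, the estimator has Fourier coefficients $\chi(\zeta_k)$, where $\zeta_k=2\pi(k_1u_1+k_2u_2)/a$, and $\chi(0)=V(K)$. For $k\ne0$ put $R_k=\pi|k|\sqrt m$. The vector $\zeta_k$ has a density that is bounded by $CR_k^{-3}$ and vanishes for $|\zeta|<R_k$. The mean squared error is therefore
$$\sum_{k\ne0}\mathbf E|\chi(\zeta_k)|^2\le CA_s(K)\sum_{k\neq0}R_k^{-3-s}\le CA_s(K)m^{-(3+s)/2}.\qquad\square$$

### 2.2. Convex particles

On oriented lines $y+\mathbb Ru$, with $u\in\mathbb S^2$ and $y\in u^\perp$, let $d\mu=dy\,du/(4\pi)$. We use two standard facts [27]. The lines meeting a convex body $K$ have measure $S(K)/4$. In terms of the entry point $a\in\partial K$ and the normal $\mathbf n(a)$, one has $d\mu=|u\cdot\mathbf n(a)|\,dS(a)\,du/(4\pi)$.

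Let $\Pi_1,\Pi_2$ be independent Poisson line processes with intensity measure $m\mu$. Let $P$ be the convex hull of the chords cut from $K$ by $\Pi_1$, and let $d(x)=\operatorname{dist}(x,P)$. For a line with $K\cap L=[a,b]$, put
$$\rho(L)=2\Big(d(a)+d(b)-2\min_{[a,b]}d\Big).$$
If $P=\emptyset$, put $\rho(L)=|a-b|$ and $d\equiv\infty$ instead. Lines missing $K$ have $\rho(L)=0$. Define
$$\hat V_m(K)=V(P)+\frac1m\sum_{L\in\Pi_2}\rho(L).\tag{1}$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every convex body $K\subset\mathbb R^3$ and every $m>0$, the estimator (1) satisfies*
$$\mathbf E\hat V_m(K)=V(K),\qquad\operatorname{Var}\hat V_m(K)\le Cm^{-3}.$$

The bound involves neither the size nor the smoothness of $K$. No estimator based on these lines has a smaller order of worst-case mean squared error, because concentric balls of radii $m^{-1/2}$ and $2m^{-1/2}$ are both missed with a fixed positive probability.

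The proof rests on a deterministic inequality. Let $P\subset K$ be compact and convex, with support function $h_P$, where $h_\emptyset=-\infty$. For $w\ne0$ and $a\in\partial K$, define
$$K_w=\{x\in K:w\cdot x>h_P(w)\},\qquad \Psi(a)=\int_{\mathbb S^2}\min\{\ell_K(a,u),d(a)\}^2du,$$
where $\ell_K(a,u)=\max\{t\ge0:a+tu\in K\}$. The surface area $S(K_w)$ of the cap $K_w$ includes its base.

**Lemma 2.** *With an absolute constant $C$, for every $a\in\partial K$,*
$$\Psi(a)\le C\int_{\mathbb S^2}\mathbb 1\{a\in K_w\}\,S(K_w)\,dw .$$

**Proof.** The radial projection from $a$ has Jacobian at most $|x-a|^{-2}$ on any surface. So every convex body $H$ containing $a$ satisfies
$$\int_{\mathbb S^2}\ell_H(a,u)^2du\le S(H).\tag{2}$$
This settles the case $P=\emptyset$. The case $d(a)=0$ is trivial. Otherwise, translate and rescale so that $a=0$ and $d(a)=1$. Then $\Psi(a)\le4\pi$.

Let $-e$ be the point of $P$ nearest to $0$, so that $e\cdot x\le-1$ on $P$. On the plane $e^\perp$, with unit disc $\mathbb D$, consider
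$$\tau(z)=-h_P(e+z),\qquad G=\{z:\tau(z)\ge0\},\qquad G_1=G\cap\mathbb D .$$
The function $\tau$ is concave and continuous, and $\tau(0)=1$. Thus $G_1$ is convex and has area $|G_1|>0$.

Fix $z\in\frac12G_1$ and write $w=e+z$ and $\tau=\tau(z)$. By concavity $\tau\ge1/2$. Moreover,
$$K_w=\{x\in K:-w\cdot x<\tau\}\ni a.$$
Since $|w|<2$, this cap contains $K\cap B_{1/4}$. By (2) and the monotonicity of surface area on convex sets,
$$S(K_w)\ge\Psi(a)/16.\tag{3}$$

Let $\bar x$ denote the projection of $x$ onto $e^\perp$. Since $-w\cdot x\ge\tau$ on $P$, the projective image
$$E=\{\bar x/(-w\cdot x):x\in P\}$$
is compact and convex. It contains $0$, the image of $-e$. A point $z'$ belongs to $G$ exactly when $(z'-z)\cdot\bar x\le-w\cdot x$ for all $x\in P$. The polar of $E$ is therefore $E^\circ=G-z$.

For $x\in P$, the point $x'=\tau x/(-w\cdot x)$ lies on $[0,x]\subset K$ and belongs to the closure of $K_w$. The projections of these points fill $\tau E$. The closure of $K_w$ also contains each triangle with vertices $0$, $-\tau e$, $x'$, and the largest of these has area $\tau^2R/2$, where $R=\max_{\zeta\in E}|\zeta|$. The surface area of a convex body is at least twice the area of any projection or planar subset. Hence
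$$S(K_w)\ge|E|/2,\qquad S(K_w)\ge R/4.\tag{4}$$

The set $E'=E+2\mathbb D$ contains both $E$ and $2\mathbb D$. As $|z|\le1/2$, its polar is contained in $(G-z)\cap\frac12\mathbb D\subset G_1-z$. Mahler's inequality [28] states that a planar convex body with $0$ in its interior and its polar have areas whose product is at least $27/4$. Together with Steiner's formula, it gives
$$\frac{27}{4|G_1|}\le|E'|\le|E|+4\pi R+4\pi .$$
Multiply by $\Psi(a)$ and use $\Psi(a)\le4\pi$, (3) and (4):
$$\frac{\Psi(a)}{|G_1|}\le C\big(|E|+R+\Psi(a)\big)\le CS(K_w).$$
Finally, integrate over $z\in\frac12G_1$. This set has area $|G_1|/4$, and on it the injective map $z\mapsto w/|w|$ has Jacobian $(1+|z|^2)^{-3/2}\ge1/2$. $\square$

**Proof of Theorem 1.** Suppose $P\ne\emptyset$. Since $d$ is convex, $\rho(L)$ is twice its total variation along the chord. Thus $\rho(L)=2\int_{K\cap L}|u\cdot\nabla d|$ for almost every $L$. We have $|\nabla d|=1$ off $P$ and $\nabla d=0$ almost everywhere on $P$. The spherical mean of $|u\cdot e|$ is $1/2$ for every unit vector $e$, so Fubini's theorem gives
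$$\int\rho\,d\mu=V(K)-V(P).$$
This also holds if $P=\emptyset$. Hence (1) is unbiased conditionally on $\Pi_1$, and its variance is $m^{-1}\mathbf E\int\rho^2d\mu$.

We have $\rho(L)\le2|a-b|$ and $\rho(L)\le4\max\{d(a),d(b)\}$. Reversing the orientation exchanges $a$ and $b$. The entry point formula and Lemma 2 therefore yield
$$\int\rho^2d\mu\le C\int_{\partial K}\Psi(a)\,dS(a)\le C\int_{\mathbb S^2}S(K_w)^2dw .$$

Fix $w$. The caps $\{x\in K:w\cdot x>t\}$, $t\in\mathbb R$, are nested, and $K_w$ is one of them that is missed by $\Pi_1$. A given cap of surface area greater than $v$ is missed with probability at most $e^{-mv/4}$. These events are nested as well, so $\mathbf P(S(K_w)>v)\le e^{-mv/4}$. It follows that $\mathbf ES(K_w)^2\le32m^{-2}$, which completes the proof. $\square$

### 2.3. The Fourier coefficients

Put $\Gamma(K)=A_s(K)$ for $\mathcal Q_s$ and $\Gamma(K)=1$ for $\mathcal Q_{\rm cvx}$. For every shape class we now have
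$$\mathbf E\big[(\hat V_m(K)-V(K))^2\mid K\big]\le C\,\Gamma(K)\,m^{-1/\nu},\qquad\mathbf E_Q\Gamma(K)^2\le A^2.\tag{5}$$
Let $e_k(v)=\sqrt2\sin(\pi kv)$ for $v\in\mathbb R$, and write $\Theta_Tg=(\langle g,e_k\rangle)_{1\le k\le T}$.

**Lemma 3.** *For each shape class $\mathcal Q$ and each integer $T\ge1$, there are a fixed design with on average at most $CT^{2\nu}$ segments and a statistic $Y\in\mathbb R^T$ such that, whenever $Q\in\mathcal Q$ and $\|f\|\le M$,*
$$\mathbf EY=\Theta_Tf,\qquad\mathbf E|Y|^2\le CT,\qquad\sup_{|a|=1}\mathbf E(a\cdot Y)^2\le CT^{3/4}.$$
*The statistic involves only particles with germs in $B_2$, and $C$ depends only on $A$ and $M$.*

**Proof.** Let $m_j=2^jT^{2\nu}$. Draw a level $j\ge0$ with probability $\beta_j$ proportional to $2^{-5j/4}$. Lay out independent line systems with parameters $m_j$ and $m_{j-1}$, omitting the second if $j=0$. Cover the part of each line inside $B_3$ by six unit segments. The expected number of segments is at most $C\sum_j\beta_jm_j\le CT^{2\nu}$.

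For a particle $X$ hit by the lines, let $z(X)$ be the lexicographically smallest point of its intersection with them. For $g=\sum_{k\le T}a_ke_k$, put
$$\Delta_j(X)=g(\hat V_{m_j}(X))-g(\hat V_{m_{j-1}}(X)),\qquad Y(g)=\frac1{\beta_jV(B_1)}\sum_{i:\,z(X_i)\in B_1}\Delta_j(X_i),$$
where $\hat V_{m_{-1}}:=0$. Let $Y=(Y(e_k))_{k\le T}$, so that $a\cdot Y=Y(g)$. A particle meeting $B_1$ has its germ in $B_2$ and lies in $B_3$, so $Y$ is observable.

The difference $\Delta_j$ vanishes for particles that are missed. By translation invariance,
$$\mathbf E\big[\mathbb 1\{z(y+K)\in B_1\}\Delta_j(y+K)\big]=\mathbf E\big[\mathbb 1\{y+z(K)\in B_1\}\Delta_j(K)\big].$$
Integrating over $y$ and using Campbell's formula, we find that $Y(g)$ has conditional mean $c\,\mathbf E\Delta_j(K)/\beta_j$ given $j$. By (5), $\sum_j\mathbf E|\Delta_j(K)|<\infty$. The series of means telescopes, and $g(0)=0$, so
$$\mathbf EY(g)=c\,\mathbf Eg(V(K))=\langle f,g\rangle.$$

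A Poisson process with finite intensity measure $\Lambda$ of total mass $|\Lambda|$ satisfies
$$\mathbf E\Big(\sum_i|\phi(X_i)|\Big)^2\le(1+|\Lambda|)\int\phi^2d\Lambda.\tag{6}$$
Apply this, conditionally on the lines, to the particles with germs in $B_2$. Since $c\le\|f\|\le M$, we obtain $\mathbf EY(g)^2\le Cc\sum_j\beta_j^{-1}\mathbf E\Delta_j(K)^2$.

Let $g^*(v)=\sup_{v'\ne v}|g(v')-g(v)|/|v'-v|$ and $V=V(K)$. As $1/\nu\ge3/2$, (5) gives
$$\mathbf E[\Delta_j(K)^2\mid K]\le C\,\Gamma(K)\,g^*(V)^2\,T^{-2}2^{-3j/2}+2g(V)^2\mathbb 1\{j=0\}.$$
Sum over $j$ and apply the Cauchy–Schwarz inequality twice:
$$\mathbf EY(g)^2\le Cc\,\mathbf E\big[g(V)^2+T^{-2}\Gamma(K)g^*(V)^2\big]\le C\big(\|g\|_{L^4}^2+T^{-2}\|g^*\|_{L^8}^2\big).$$
For $g=e_k$ the right-hand side is bounded, so $\mathbf E|Y|^2\le CT$.

Now let $|a|=1$. Then $\|g\|_{L^4}^2\le\|g\|_\infty\le CT^{1/2}$. The function $g^*$ is dominated by the Hardy–Littlewood maximal function of the periodic function $g'$. Therefore
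$$\|g^*\|_{L^8}\le C\|g'\|_{L^8}\le C\|g'\|_\infty^{3/4}\|g'\|^{1/4}\le CT^{11/8},$$
which gives the last bound. $\square$

Copies of this design, with independent randomization and centres more than 4 apart, produce independent copies of $Y$.

## 3. The minimax risk

Fix an integer $r\ge1$ and $M>0$. Let $\Omega_r(f,t)_p$ be the modulus of smoothness of order $r$ in $L^p[0,1]$. For $0<\sigma<r$, we use the Besov norm
$$\|f\|_{\sigma pq}=\|f\|_{L^p}+\big\|\big(2^{j\sigma}\Omega_r(f,2^{-j})_p\big)_{j\ge0}\big\|_{l_q}.$$
Let $\mathcal F_{\sigma pq}(M,\mathcal Q)$ be the class of media $(c,Q)$ with $Q\in\mathcal Q$ and $\|f\|_{\sigma pq}\le M$. Our main theorem combines Propositions 1 and 2 below.

**Theorem 2.** *Let $\mathcal Q$ be a shape class with exponent $\nu$, and let $0<\sigma<r$, $2\le p\le\infty$ and $1\le q\le\infty$. Then, as $n\to\infty$,*
$$\inf_{\text{designs of size }n}\ \inf_{\hat f}\ \sup_{\mathcal F_{\sigma pq}(M,\mathcal Q)}\mathbf E\|\hat f-f\|^2\asymp n^{-\frac{2\sigma}{2\sigma+2\nu+1}}.$$
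*The rate is attained by a fixed design.*

The optimal design also answers the allocation question. To resolve $J$ volume classes, it uses about $J^{2\nu}$ lines per unit area in each of about $n/J^{2\nu}$ separate regions. For convex particles, the line density is of order $J^{2/3}$.

### 3.1. The lower bound

We build particles whose volume depends on many small independent features, only a few of which can be seen along any line.

**Proposition 1.** *Under the assumptions of Theorem 2, for all large $n$, every design of size $n$ and every estimator satisfy*
$$\sup_{\mathcal F_{\sigma pq}(M,\mathcal Q)}\mathbf E\|\hat f-f\|^2\ge C^{-1}n^{-\frac{2\sigma}{2\sigma+2\nu+1}}.$$

**Proof.** *Step 1: the particles.* Let $m=k^2$ for a large integer $k$. For $x\in[1/4,3/4]$, let $B(x)$ be the centred ball of volume $x+N\alpha b$. It will contain disjoint sets $D_1,\dots,D_N$, each of volume $b$. These sets and the numbers $N,\alpha,b$ are chosen as follows.

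* For $\mathcal Q_{\rm cvx}$, take $N=m$, $\alpha=1/2$ and $b=b_0m^{-2}$. Choose $m$ directions with mutual angles at least $C^{-1}m^{-1/2}$. Let the $D_l$ be the caps of volume $b$ cut from $B(x)$ by open half-spaces in these directions. Their angular radius is of order $b^{1/4}$, so they are disjoint for a small constant $b_0$. A line meeting $D_l$ has an endpoint of its chord of $B(x)$ in $D_l$. It therefore meets at most two caps.

* For $\mathcal Q_s$, take $N=k^3$, $\alpha=k^{-s}/2$ and $b=1/(27N)$. Divide the centred cube of side $1/3$, which lies inside $B(x)$, into $N$ equal cubes, and let the $D_l$ be their interiors. A line meets at most $3k$ of them.

In both cases, every line meets at most $3N/m$ of the sets $D_l$, and
$$Nb\le\tfrac1{27},\qquad N\alpha(1-\alpha)\ge\tfrac m4,\qquad h:=b\sqrt{N\alpha(1-\alpha)}\asymp m^{-1/(2\nu)}.\tag{7}$$
For $\xi\in\{0,1\}^N$, let $K(x,\xi)=B(x)\setminus\bigcup_{l:\xi_l=1}D_l$. This set is compact, and it is convex in the first case. Its volume is
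$$x-hZ\in(0,1),\qquad\text{where}\quad Z=\sum_l\eta_l,\quad\eta_l=\frac{\xi_l-\alpha}{\sqrt{N\alpha(1-\alpha)}}.$$
Let $\mathbf E_*$ denote expectation when the bits $\xi_l$ are independent Bernoulli$(\alpha)$ variables.

In the second case $A_s(B(x))\le3$ and $A_s(D_l)\le2b(3\sqrt3k)^s\le11bk^s$, so
$$A_s(K(x,\xi))\le3+\frac{11}{54}\cdot\frac{\sum_l\xi_l}{N\alpha}.$$
The last ratio has second moment at most 2 under $\mathbf E_*$. Consequently, in both cases the law of $K(x,\xi)$ belongs to $\mathcal Q$ whenever $\xi$, given $x$, has density at most 2 with respect to the Bernoulli law.

*Step 2: Assouad's cube.* Fix a smooth probability density $\varphi$ supported in $[1/4,3/4]$, with $\varphi\ge1$ on $[1/3,2/3]$. Fix a smooth, even, nonzero $\psi$ supported in $[-1/10,1/10]$, with $0\le\psi\le1$. Take $J\asymp1/h$ points $v_1,\dots,v_J$ in $[0.4,0.6]$ with spacing $h$. For $\omega\in\{0,1\}^J$, put
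$$g_\omega(x)=\sum_j\omega_j\psi\Big(\frac{x-v_j}h\Big),\qquad H(\xi)=\cos Z-\mathbf E_*\cos Z,\qquad\delta=h^\sigma .$$
For large $k$ we have $\delta\le1/4$.

Let $(x,\xi)$ have density $\varphi(x)+\delta g_\omega(x)H(\xi)$ with respect to the product of Lebesgue measure and the Bernoulli law. Then $x$ has density $\varphi$ for every $\omega$. Given $x$, the bits have density
$$1+tH(\xi)\in[\tfrac12,\tfrac32],\qquad t=\delta g_\omega(x)/\varphi(x)\in[0,\delta].\tag{8}$$
With grains $K(x,\xi)$ and germ intensity $c$, the function to be estimated is
$$f_\omega(v)=c\,\mathbf E_*\big[\varphi(v+hZ)+\delta g_\omega(v+hZ)H\big].$$
Bounding the two terms and their $r$th derivatives gives
$$\Omega_r(f_\omega,u)_p\le Cc\big(u^r+\delta\min\{1,(u/h)^r\}\big).$$
Thus $\|f_\omega\|_{\sigma pq}\le Cc$. We fix $c$ so small that all these media belong to $\mathcal F_{\sigma pq}(M,\mathcal Q)$.

The Fourier transform of $f_\omega-f_{\omega'}$ at $u/h$ has modulus
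$$c\delta h\,|\hat\psi(u)|\,\big|\mathbf E_*He^{iuZ}\big|\,\Big|\sum_j(\omega_j-\omega_j')e^{-iju}\Big|.$$
On $[\pi,3\pi]$, the function $\hat\psi$ is positive. By (7) and the central limit theorem, $\mathbf E_*He^{iuZ}$ converges there uniformly to $e^{-(1+u^2)/2}(\cosh u-1)>0$. Restricting Plancherel's integral to this interval, we get for large $k$
$$\|f_\omega-f_{\omega'}\|^2\ge C^{-1}\delta^2h\sum_j|\omega_j-\omega'_j|.\tag{9}$$

Let $\mathbf P_\omega$ be the law of the data, or of any larger set of observations. Let $\omega^j$ be $\omega$ with its $j$th coordinate changed. Suppose that the Kullback–Leibler divergences satisfy
$$\sum_j\mathrm{KL}(\mathbf P_\omega,\mathbf P_{\omega^j})\le J/2\quad\text{for all }\omega.\tag{10}$$
By the inequalities of Pinsker and Jensen, the total variation distance between neighbours is then at most $1/2$ on average. Under the uniform prior, every estimator $\hat\omega$ thus has on average at least $J/4$ wrong coordinates. Choose $\hat\omega$ to minimize $\|\hat f-f_{\hat\omega}\|$. Since $\|\hat f-f_\omega\|\ge\frac12\|f_{\hat\omega}-f_\omega\|$, (9) gives
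$$\max_\omega\mathbf E_\omega\|\hat f-f_\omega\|^2\ge C^{-1}h^{2\sigma}.\tag{11}$$
All constants so far are uniform for $\sigma$ in compact subsets of $(0,r)$.

*Step 3: the information in a design.* We enlarge the observations. At the outset, reveal all germs $y_i$, all parameters $x_i$, the labels and the randomization of the design. Their joint law does not depend on $\omega$. When a segment is placed, reveal one at a time all new bits $\xi_{il}$ for which the segment meets $y_i+D_l$. The intercepts are functions of these observations.

Suppose a bit of particle $i$ is about to be revealed. Which bit this is depends only on earlier observations. Let $U$ and $U'$ be the $\mathbf E_*$-conditional expectations of $H$, given the revealed bits of this particle before and after the step. By (8), the conditional density of the new bit with respect to Bernoulli$(\alpha)$ is
$$\frac{1+tU'}{1+tU}=1+\frac t{1+tU}(U'-U)\ge\frac13 .$$
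Changing one bit changes $H$ by at most $(N\alpha(1-\alpha))^{-1/2}$. The Bernoulli mean of $(U'-U)^2$ is therefore at most $1/N$.

The values of $t$ under $\omega$ and $\omega^j$ agree unless $|x_i-v_j|\le h/10$, and then one of them is zero. In that case the $\chi^2$ divergence of the two conditional laws, and hence their KL divergence, is at most $12\delta^2/N$. Each particle contributes for at most one $j$. If $N_{\rm rev}$ is the total number of revealed bits, the chain rule gives
$$\sum_j\mathrm{KL}(\mathbf P_\omega,\mathbf P_{\omega^j})\le12\delta^2N^{-1}\mathbf E_\omega N_{\rm rev}.$$
(Apply it to finitely many steps and pass to the monotone limit.)

Each new bit equals zero with conditional probability at least $(1-\alpha)/3\ge1/6$. A zero means that $y_i+D_l$ is part of the particle, so the current segment has an intercept with it. One intercept accounts for at most $3N/m$ zeros. Hence $\mathbf E_\omega N_{\rm rev}\le18nN/m$, and by (7)
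$$\sum_j\mathrm{KL}(\mathbf P_\omega,\mathbf P_{\omega^j})\le216\,\delta^2n/m\le Cnh^{2\sigma+2\nu}.$$
Since $J\asymp1/h$, we can choose $k$ so that (10) holds and $h\asymp n^{-1/(2\sigma+2\nu+1)}$. Then (11) proves the proposition. $\square$

### 3.2. The upper bound

Let $J$ be a power of two, and let $\mathcal S_J$ be the space of piecewise polynomials of degree less than $r$ on $J$ equal subintervals of $[0,1]$. We fit an element of $\mathcal S_J$ to the estimated coefficients, which avoids boundary conditions on $f$.

**Lemma 4.** *There is an integer $\kappa=\kappa(r)$ such that $|\Theta_{\kappa J}g|\ge\|g\|/2$ for all $J$ and all $g\in\mathcal S_J$.*

**Proof.** Extend $g$ to an odd function of period 2. Parseval's identity and the equivalence of norms on polynomials give, for $0<t\le1/J$,
$$4\sum_k(1-\cos\pi kt)\langle g,e_k\rangle^2=\int_0^2|g(v+t)-g(v)|^2dv\le CJt\|g\|^2.$$
For $T\ge J$, averaging over $t\in(0,1/T)$ yields $\sum_{k>T}\langle g,e_k\rangle^2\le C(J/T)\|g\|^2$. Take $T/J$ large. $\square$

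Put $T=\kappa J$. Given an estimator $\hat\theta$ of $\Theta_Tf$, define
$$\hat f_J=\operatorname*{arg\,min}_{g\in\mathcal S_J}|\Theta_Tg-\hat\theta|.\tag{12}$$

**Proposition 2.** *Under the assumptions of Theorem 2, for all large $n$ there are a fixed design of size $n$ and an estimator of the form (12) such that*
$$\sup_{\mathcal F_{\sigma pq}(M,\mathcal Q)}\mathbf E\|\hat f_J-f\|^2\le Cn^{-\frac{2\sigma}{2\sigma+2\nu+1}}.$$

**Proof.** Let $f_J$ be the orthogonal projection of $f$ onto $\mathcal S_J$. Jackson's inequality for splines [29] and $p\ge2$ give
$$\|f-f_J\|\le C\,\Omega_r(f,1/J)_2\le CMJ^{-\sigma}.$$
The vector $\Theta_T\hat f_J$ is the orthogonal projection of $\hat\theta$ onto $\Theta_T\mathcal S_J$. So Lemma 4 gives $\|\hat f_J-f_J\|\le2|\hat\theta-\Theta_Tf_J|$, and by Bessel's inequality
$$\|\hat f_J-f\|\le CMJ^{-\sigma}+2|\hat\theta-\Theta_Tf|,\tag{13}$$
where $C$ depends only on $r$.

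Take $J\asymp n^{1/(2\sigma+2\nu+1)}$. The design of Lemma 3 has expected cost at most $(1+8M)CT^{2\nu}$. A design of size $n$ therefore provides $n_J\asymp nJ^{-2\nu}$ independent copies of $Y$. Their mean $\hat\theta$ satisfies
$$\mathbf E|\hat\theta-\Theta_Tf|^2\le CT/n_J\le CJ^{2\nu+1}/n.$$
Substitution in (13) proves the proposition, and with it Theorem 2. $\square$

**Remark 1 (dependent packings).** Proposition 2 also holds for stationary marked point processes $\{(y_i,K_i)\}$ with intensity $c$ and typical grain law $Q$, provided the range of dependence has a known finite bound and $B_2$ contains at most $N_0$ germs. Campbell's formula is unchanged, the inequality $(\sum|\phi|)^2\le N_0\sum\phi^2$ replaces (6), and distant copies of $Y$ are independent. Such media may consist of nonoverlapping particles whose positions, sizes and shapes depend on each other.

**Remark 2 (unlabelled data).** In the setting of Remark 1, suppose the particles are convex, have volumes at least $\varepsilon>0$, and are more than a known distance $\eta\in(0,1)$ apart. Then labels are unnecessary. Within each copy of the design, join observed points at distance at most $\eta$ and treat the resulting clusters as particles. Different particles are never joined.

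Each particle has inradius at least $V/S\ge\varepsilon/(4\pi)$. By convexity, within distance $\eta/3$ of each of its points it contains a ball of radius $\varepsilon\eta/(24\pi)$. A finite covering argument shows that all balls of this radius in $B_3$ are hit, except with probability $Ce^{-m_0/C}$, where $m_0=T^{2/3}$. When they are all hit, each particle meeting $B_1$ gives exactly one cluster, and $Y$ is computed correctly. Since $m_0$ grows like a power of $n$, the estimator projected onto $\{\|g\|\le M\}$ keeps the rate $n^{-6\sigma/(6\sigma+5)}$.

## 4. The adaptive estimator

In Proposition 2, the smoothness $\sigma$ determines the density of the test lines as well as the estimator. When $\sigma$ is unknown, a fixed design has to share its length among many densities. This causes a logarithmic loss that no estimator can remove.

**Theorem 3.** *Fix a shape class $\mathcal Q$ with exponent $\nu$, and fix $r$ and $M$.*

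*(i) For all large $n$, there are a fixed design of size $n$ and an estimator $\tilde f$, depending only on $n,\mathcal Q,r,M$, such that for all $0<\sigma<r$, $2\le p\le\infty$ and $1\le q\le\infty$,*
$$\sup_{\mathcal F_{\sigma pq}(M,\mathcal Q)}\mathbf E\|\tilde f-f\|^2\le C\Big(\frac{\log n}n\Big)^{\frac{2\sigma}{2\sigma+2\nu+1}}.$$

*(ii) Let $0<\sigma_1<\sigma_2<r$, and let $p,q$ be as in (i). For all large $n$, every fixed design of size $n$ and every estimator $\hat f$ satisfy*
$$\sup_{\sigma_1\le\sigma\le\sigma_2}\Big(\frac n{\log n}\Big)^{\frac{2\sigma}{2\sigma+2\nu+1}}\sup_{\mathcal F_{\sigma pq}(M,\mathcal Q)}\mathbf E\|\hat f-f\|^2\ge C^{-1}.$$

The vector $Y$ may have heavy tails, so we replace the sample mean by the estimator of Lugosi and Mendelson ([30], Theorem 1).

**Lemma 5.** *Let $0<\gamma<1$. Given $n'\ge C\log(2/\gamma)$ independent copies of a random vector with mean $\theta$ and covariance matrix $\Sigma$, there is an estimator $\hat\theta$, depending only on the data and $\gamma$, such that with probability at least $1-\gamma$,*
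$$|\hat\theta-\theta|^2\le C\,\frac{\operatorname{tr}\Sigma+\lambda_{\max}(\Sigma)\log(2/\gamma)}{n'}.$$
*The constant $C$ is absolute.*

**Proof of Theorem 3.** (i) Put $\epsilon_J^2=J^{2\nu+1}\log n/n$. Let $\mathcal J$ consist of the powers of two from the first one with $J\ge\log^4n$ to the first one with $\epsilon_J\ge1$. It has at most $\log_2n$ elements. Give each $J\in\mathcal J$ a budget of $n/\log_2n$. This yields
$$n_J\asymp\frac n{J^{2\nu}\log n}\ge C^{-1}J$$
copies of the vector $Y$ with $T=\kappa J$. Apply Lemma 5 with $\gamma=n^{-2}$ and form $\hat f_J$ by (12).

Lemma 3 gives $\operatorname{tr}\Sigma\le CJ$ and $\lambda_{\max}(\Sigma)\log n\le CJ^{3/4}\log n\le CJ$. By (13), with probability at least $1-1/n$,
$$\|\hat f_J-f\|\le C_0(J^{-\sigma}+\epsilon_J)\quad\text{for all }J\in\mathcal J,\tag{14}$$
where $C_0$ depends only on $\mathcal Q,r,M$.

Following Lepski [31], let $\hat J$ be the smallest $J\in\mathcal J$ such that $\|\hat f_J-\hat f_{J'}\|\le4C_0\epsilon_{J'}$ for all larger $J'\in\mathcal J$. Let $\tilde f$ be the projection of $\hat f_{\hat J}$ onto $\{\|g\|\le M\}$.

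Let $J^*$ be the smallest $J\in\mathcal J$ with $J^{-\sigma}\le\epsilon_J$. For large $n$, uniformly in $\sigma\in(0,r)$,
$$J^*\le2(n/\log n)^{1/(2\sigma+2\nu+1)}.$$
On the event (14) we have $\hat J\le J^*$, and hence $\|\tilde f-f\|\le6C_0\epsilon_{J^*}$. The complementary event adds at most $4M^2/n$ to the risk. This proves (i).

(ii) We use the media and the enlarged observations of Section 3.1, and sharpen Step 3 for fixed designs. Let $R(y)$ be the number of test segments that meet $y+B_1$. Then $\mathbf E\int R(y)\,dy\le8n$.

Condition on the design and on all pairs $(y_i,x_i)$. For a particle with germ $y$, the revealed bits then have a nonrandom index set $I$, and $\gamma:=|I|/N\le3R(y)/m$. Write $Z=Z_I+Z'$, where $Z_I=\sum_{l\in I}\eta_l$. The revealed bits have density $1+tU$, where
$$U=\mathbf E_*[H\mid\xi_I]=\cos Z_I\;\mathbf E_*\cos Z'-\sin Z_I\;\mathbf E_*\sin Z'-\mathbf E_*\cos Z .$$

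By (7), $|\eta_l|\le2m^{-1/2}$. Therefore $\mathbf E_*Z_I^2=\gamma$ and $\mathbf E_*Z_I^4\le3\gamma^2+4\gamma/m$. To bound $\mathbf E_*\sin Z'$, replace the summands $\eta_l$ of $Z'$ by $-\eta_l$ one at a time. The first two moments agree, so Taylor's formula gives
$$2|\mathbf E_*\sin Z'|\le\tfrac13\sum_l\mathbf E_*|\eta_l|^3\le m^{-1/2}.$$
The variable $U$ is centred, $|U|\le2$, and $\operatorname{Var}_*\cos Z_I\le\mathbf E_*Z_I^4/4$. Since $R(y)$ is an integer, it follows that
$$\mathbf E_*U^2\le C\min\{1,\gamma^2+\gamma/m\}\le C\min\{1,R(y)^2/m^2\}.$$

A particle contributes to $\mathrm{KL}(\mathbf P_\omega,\mathbf P_{\omega^j})$ for at most one $j$. Its contribution is at most the corresponding $\chi^2$ divergence, which is at most $2\delta^2\mathbf E_*U^2$. By conditional independence and Campbell's formula,
$$\sum_j\mathrm{KL}(\mathbf P_\omega,\mathbf P_{\omega^j})\le C\delta^2W_m,\qquad W_m=\mathbf E\int\min\{1,R(y)^2/m^2\}\,dy.\tag{15}$$

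Now let $m$ run through the powers of 4. For every $R\ge0$ we have $\sum_mm\min\{1,R^2/m^2\}\le3R$. Hence
$$\sum_mmW_m\le24n.\tag{16}$$
Fix $\sigma_1<\sigma'<\sigma''<\sigma_2$. By (7), at least $C^{-1}\log n$ of these values of $m$ satisfy
$$n^{-1/(2\sigma'+2\nu+1)}\le h\le n^{-1/(2\sigma''+2\nu+1)}.$$
By (16), one of them has $W_m\le Cn/(m\log n)$. For this $m$, define $\sigma$ by
$$h^{2\sigma+2\nu+1}=\epsilon\,\frac{\log n}n,$$
where $\epsilon\in(0,1)$ is a constant. For large $n$, this $\sigma$ lies in $[\sigma_1,\sigma_2]$. The bound in (15) is then at most $Ch^{2\sigma+2\nu}n/\log n=C\epsilon/h$, so (10) holds if $\epsilon$ is small enough. By (11), the maximal risk over $\mathcal F_{\sigma pq}(M,\mathcal Q)$ is at least
$$C^{-1}h^{2\sigma}\ge C^{-1}\epsilon\Big(\frac{\log n}n\Big)^{\frac{2\sigma}{2\sigma+2\nu+1}}.$$
This proves (ii). $\square$

Part (ii) concerns fixed designs only. We have not determined the price of adaptation for sequential designs, or the minimax rates for $p<2$.
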